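# A short proof and a correction of the bias and variance expansions for a kernel-smoothing estimator of the ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Pulit (2016) stated expansions of the bias and variance of a transformation-invariant kernel estimator of the receiver operating characteristic (ROC) curve, at an interior point where the curve has a continuous second derivative. We give a short derivation of such expansions from moments of uniform order statistics. It applies to any symmetric probability kernel on $[-1,1]$, provided that both sample sizes tend to infinity and the bandwidth tends to zero. We recover the published bias formula with a sharper remainder. The published variance formula is false as stated: we give a counterexample and prove the correct formula under the same smoothness assumption. For asymptotically proportional sample sizes, we also correct the resulting conclusions on relative efficiency and bandwidth selection.

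**Keywords** ROC curve · Kernel smoothing · Order statistics · Mean squared error

**Mathematics Subject Classification** 62G05 · 62G20 · 62G30

## 1 Introduction

The receiver operating characteristic (ROC) curve shows how well a test score separates two populations. Let the scores $X$ and $Y$ of a healthy and a diseased individual have continuous distribution functions $F$ and $G$, strictly increasing on a common supporting interval. Their ROC curve is

$$R(t)=1-G\big(F^{-1}(1-t)\big),\qquad t\in[0,1],$$

which is also the distribution function of $1-F(Y)$. Take independent random samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, with empirical distribution functions $F_m$ and $G_n$. Substitution gives the empirical ROC curve $R_{m,n}(t)=1-G_n(F_m^{-1}(1-t))$, whose limit theory is given by Hsieh and Turnbull (1996).

Several smooth versions of $R_{m,n}$ have been studied. Lloyd (1998) smoothed $F_m$ and $G_n$ separately, and Lloyd and Yong (1999) showed that this gives a second-order gain in mean squared error (MSE). Peng and Zhou (2004) applied local linear smoothing to $R_{m,n}$ itself. Pulit (2016) considered

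$$\hat R_{m,n}(t)=\frac1n\sum_{i=1}^n\mathcal K\left(\frac{t-1+F_m(Y_i)}{h}\right),\tag{1}$$

where $h=h_n>0$ is a bandwidth and $\mathcal K$ is the distribution function of a kernel $K$. Smoothing of this type also appears in Gong et al. (2010), for empirical likelihood, and in Beyene and El Ghouch (2020), for censored data.

Pulit's main theorem expands the bias and variance of (1). Its proof expands $\mathcal K$ in powers of $(F_m-F)/h$, and requires explicit mixed multinomial moments up to order six and four auxiliary lemmas. The variance assertion turns out to be false, so the theorem cannot be proved as printed. We prove its bias assertion in full, disprove its variance assertion, and prove a corrected one. We know of no earlier correction.

Our proof never differentiates the kernel. Estimator (1) is an average of values of $R_{m,n}$, and each such value is an empirical distribution function evaluated at an independent uniform order statistic. A quadratic approximation of $R$ then gives both expansions.

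The ingredients are classical. Kernel averages of order statistics are familiar from quantile estimation (Falk 1984; Sheather and Marron 1990), and the variance reduction of order $h/n$ is familiar from distribution function estimation (Azzalini 1981). The closest work on ROC curves is that of Peng and Zhou (2004), since local linear smoothing with a symmetric kernel is essentially a convolution at interior points. We therefore claim no novelty for the form of the leading terms. Our contribution is the short proof under Pulit's hypotheses, and the correction.

Section 2 states the results, and Sect. 3 discusses the choice of bandwidth. The proofs are in Appendix 1. They use one elementary lemma, proved in Appendix 2.

## 2 Main results

Let $K$ be a symmetric probability density vanishing outside $[-1,1]$. Let $V,V'$ be independent random variables with density $K$, and put

$$\mu_2=EV^2,\qquad \kappa=-E(V\wedge V')=\tfrac12E|V-V'|=\int_{-1}^1\mathcal K(x)\big(1-\mathcal K(x)\big)\,dx .$$

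Pulit uses the Epanechnikov kernel $K(x)=\frac34(1-x^2)1_{[-1,1]}(x)$, for which $\mu_2=1/5$ and $\kappa=9/35$. All limits are taken as $n\to\infty$, with $m=m(n)\to\infty$.

**Theorem 1** *Fix $t\in(0,1)$. Suppose that $R$ is twice differentiable in a neighbourhood of $t$, that $R''$ is continuous at $t$, and that $h\to0$. Then*

$$\operatorname{Bias}\big(\hat R_{m,n}(t)\big)=\frac{\mu_2R''(t)}2h^2+O\Big(\frac1m\Big)+o(h^2),\tag{2}$$

$$\begin{aligned}\operatorname{Var}\big(\hat R_{m,n}(t)\big)={}&\frac{R(t)(1-R(t))}n+\frac{t(1-t)[R'(t)]^2}m-\kappa h\left(\frac{R'(t)}n+\frac{[R'(t)]^2}m\right)\\&+O\Big(\frac{h^2}n+\frac1{mn}\Big)+o\Big(\frac hm+\frac1{m^{3/2}}\Big).\end{aligned}\tag{3}$$

No relation between the rates of $m$, $n$ and $h$ is required. For the Epanechnikov kernel, (2) is the bias formula of Pulit (2016, Theorem 1) without its remainder $O(m^{-2}h^{-2})$. The variance is stated in that theorem to be

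$$\begin{aligned}&\frac{R(t)(1-R(t))}n+\frac{t(1-t)[R'(t)]^2}m-\frac{9h}{35}\left(\frac{R'(t)}n-\frac{[R'(t)]^2}m\right)\\&\quad-\frac{3t^2(1-t)^2[R'(t)]^2}{m^2h^2}+\frac{15t^3(1-t)^3[R'(t)]^2}{4m^3h^4}\\&\quad+O\Big(\frac{m+n}{m^2nh}+\frac{m+n}{m^3nh^3}+\frac{m+nh}{m^4nh^5}\Big)+o\Big(\frac hm\Big).\end{aligned}\tag{4}$$

Apart from the remainder, (4) differs from (3) by a sign in its first line and by the two terms in its second line. A finite-sample calculation confirms that both differences are errors in (4).

**Proposition 1** *If $F=G$ and $0<h<t\wedge(1-t)$, then*

$$\operatorname{Var}\big(\hat R_{m,n}(t)\big)=\frac{m+n+1}{n(m+2)}\big(t(1-t)-\kappa h+\theta\big),\qquad|\theta|\le\frac2{m+1}.$$

Take $F=G$, $m=n$, $t=1/2$ and the Epanechnikov kernel. Proposition 1 gives

$$n\operatorname{Var}\big(\hat R_{n,n}(1/2)\big)=\tfrac12-\tfrac{18}{35}h+O(1/n).$$

For $h=n^{-1/2}$ this tends to $1/2$, whereas (4) gives the limit $\frac12-\frac3{16}+\frac{15}{256}=\frac{95}{256}$. For $h=n^{-1/4}$, (4) gives $\frac12+o(h)$, which shows that the sign is wrong as well.

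**Remark 1** Equations (17) and (27) of Pulit (2016) use a terminating Taylor series for $\mathcal K$, although $\mathcal K$ is only piecewise cubic. The two spurious terms are multiples of $\int_{-1}^1K''(x)\,dx=-3$ and of its square. That integral leaves out the jumps of $K'$ at $\pm1$, which add up to $+3$. The sign error is a separate slip: the sign is still correct in equation (36) of that paper.

**Remark 2** If $mh/n\to0$, and in particular if $m=O(n)$, the remainder in (3) is contained in that of (4). Indeed, for $h\le1$,

$$\frac2{m^{3/2}}\le\frac hm+\frac1{m^2h},\qquad\frac1{mn}+\frac1{m^2h}\le\frac{m+n}{m^2nh},$$

and $h^2/n=o(h/m)$. For general sample sizes the term $O(h^2/n)$ must be kept. Since $E(V\wedge V')^2=\mu_2$, carrying (13) below to second order shows that its coefficient is $\mu_2R''(t)(\frac12-R(t))$.

We turn to relative efficiency. Assume that

$$\lambda_n:=m/n\to\lambda\in(0,\infty),\tag{M}$$

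and set $A_n=R(t)(1-R(t))+t(1-t)[R'(t)]^2/\lambda_n$. Consider a competing estimator whose MSE at sample sizes $m(j)$ and $j$ is a positive number $L_j$ with

$$L_j=A_j/j+O(j^{-4/3}).\tag{5}$$

This is the property of the optimally tuned estimators of Lloyd and of Peng and Zhou that is used by Pulit (2016, equation (11) and Remark 2). Define

$$b_n=\min\big\{j:L_j\le\operatorname{MSE}(\hat R_{m,n}(t))\big\}.$$

**Theorem 2** *Suppose that the assumptions of Theorem 1, (M) and (5) hold. If $nh^4\to0$, then $b_n/n\to1$. If moreover $nh^3\to0$ and $\lambda_n-\lambda=O(n^{-1/3})$, then $b_n-n=O(n^{2/3})$ and $h^2(b_n-n)\to0$.*

This proves the first assertion of Pulit's Theorem 2, without its condition $nh^2\to\infty$. The other two assertions of that theorem fail whenever $R'(t)>0$. They give a positive limit for $h^2(b_n-n)$, and a limit greater than one for $b_n/n$ at suitable bandwidths of order $n^{-1/2}$.

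## 3 Bandwidth selection

Smoothing gives no first-order gain, but it can improve on the empirical ROC curve at second order. Put $B=R'(t)+[R'(t)]^2/\lambda$.

**Corollary 1** *Under the assumptions of Theorem 1 and (M),*

$$\operatorname{MSE}\big(R_{m,n}(t)\big)-\operatorname{MSE}\big(\hat R_{m,n}(t)\big)=\frac{\kappa Bh}n-\frac{\mu_2^2[R''(t)]^2h^4}4+o\Big(\frac hn+h^4+n^{-3/2}\Big).$$

Suppose that $R'(t)>0$ and $R''(t)\ne0$. The explicit part of the right side is largest at

$$h=\left(\frac{\kappa B}{\mu_2^2[R''(t)]^2\,n}\right)^{1/3},$$

where the gain has order $n^{-4/3}$. For the Epanechnikov kernel, $\kappa/\mu_2^2=45/7$.

Pulit recommends $h\sim\{5t(1-t)/(2\lambda n)\}^{1/2}$, which requires no knowledge of $R$. The optimality argument for this rule rests on the spurious terms in (4). Nevertheless, Corollary 1 shows that the rule beats the empirical ROC curve for all large $n$ when $R'(t)>0$, with a gain of the smaller order $n^{-3/2}$.

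## Appendix 1: Proofs of the theorems

*Proof (of Theorem 1)* Take $n$ so large that $[t-h,t+h]\subset(0,1)$. Write $S=t+hV$ and $S'=t+hV'$.

*Step 1: exact formulas.* The variables $U_j=1-F(X_j)$ are uniform on $(0,1)$. The variables $Z_i=1-F(Y_i)$ are independent of them and have distribution function $R$. Let $H_n$ be the empirical distribution function of the $Z_i$, let $U_{(1)}<\dots<U_{(m)}$ be the ordered $U_j$, and put $W_s=U_{(\lfloor ms\rfloor+1)}$ for $0<s<1$.

Almost surely no $U_j$ equals any $Z_i$, and then $m(1-F_m(Y_i))=\#\{j:U_j<Z_i\}$. Hence $1-F_m(Y_i)\le s$ if and only if $Z_i\le W_s$. By symmetry, $\mathcal K((t-z)/h)=P(z\le S)$, so (1) becomes

$$\hat R_{m,n}(t)=\int_{-1}^1H_n(W_{t+hv})K(v)\,dv.\tag{6}$$

Let $a(s)=ER(W_s)$ and $c(s,u)=\operatorname{Cov}(R(W_s),R(W_u))$. The process $H_n$ has mean $R(x)$ and covariance $(R(x\wedge y)-R(x)R(y))/n$, and $W_s\wedge W_u=W_{s\wedge u}$. Conditioning on the $U_j$ therefore gives $EH_n(W_s)=a(s)$ and

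$$\begin{aligned}\operatorname{Cov}\big(H_n(W_s),H_n(W_u)\big)&=\frac{E[R(W_{s\wedge u})-R(W_s)R(W_u)]}n+c(s,u)\\&=\frac{a(s\wedge u)-a(s)a(u)}n+\frac{n-1}nc(s,u).\end{aligned}\tag{7}$$

By (6), $E\hat R_{m,n}(t)=Ea(S)$ and

$$\operatorname{Var}\big(\hat R_{m,n}(t)\big)=\frac{Ea(S\wedge S')-[Ea(S)]^2}n+\frac{n-1}nEc(S,S').\tag{8}$$

*Step 2: the functions $a$ and $c$.* All estimates in this step are uniform in $s,u\in[t-h,t+h]$. Put $D_s=W_s-s$ and define $e_s$ by

$$R(W_s)-R(s)=R'(s)D_s+\tfrac12R''(t)D_s^2+e_s.\tag{9}$$

Given $\varepsilon>0$, choose $\eta>0$ such that $|R''(x)-R''(t)|\le\varepsilon$ for $|x-t|\le2\eta$. Once $h\le\eta$, Taylor's theorem gives $|e_s|\le\varepsilon D_s^2$ whenever $|D_s|\le\eta$. Also $|e_s|$ is bounded by a constant $C$, because the other terms of (9) are bounded. Thus in all cases

$$|e_s|\le\varepsilon D_s^2+C\eta^{-3}|D_s|^3.$$

Lemma 1 gives $ED_s^6=O(m^{-3})$. Since $\varepsilon$ is arbitrary, the three terms on the right of (9) have $L^2$ norms $O(m^{-1/2})$, $O(m^{-1})$ and $o(m^{-1})$, respectively. As $ED_s=O(m^{-1})$, it follows that

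$$a(s)=R(s)+O(m^{-1}).\tag{10}$$

Now multiply (9) by the same identity at $u$ and take expectations. A linear term times a quadratic term contributes $O(m^{-2})$, by Lemma 1. By the Cauchy–Schwarz inequality, the product of the quadratic terms contributes $O(m^{-2})$, and every product containing $e_s$ or $e_u$ contributes $o(m^{-3/2})$. The product of the means is $O(m^{-2})$ by (10). Only the product of the linear terms remains, and Lemma 1 gives

$$c(s,u)=\frac{R'(s)R'(u)(s\wedge u-su)}m+o(m^{-3/2}).\tag{11}$$

*Step 3: averaging.* Since $EV=0$, $EV^2=\mu_2$ and $E(V\wedge V')=-\kappa$, Taylor's theorem at $t$ yields

$$ER(S)=R(t)+\tfrac12\mu_2R''(t)h^2+o(h^2),\tag{12}$$

$$ER(S\wedge S')-[ER(S)]^2=R(t)(1-R(t))-\kappa R'(t)h+O(h^2).\tag{13}$$

Moreover,

$$\begin{aligned}R'(S)R'(S')&=[R'(t)]^2+hR'(t)R''(t)(V+V')+o(h),\\ S\wedge S'-SS'&=t(1-t)+h\big((V\wedge V')-t(V+V')\big)+O(h^2),\end{aligned}$$

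uniformly in $V,V'\in[-1,1]$. Hence

$$E\big[R'(S)R'(S')(S\wedge S'-SS')\big]=[R'(t)]^2\big(t(1-t)-\kappa h\big)+o(h).\tag{14}$$

Equations (10) and (12) give (2). In (8), replacing $a$ by $R$ and $(n-1)/n$ by $1$ costs $O(1/(mn))$, by (10) and (11). Then (11), (13) and (14) give (3). ∎

*Proof (of Proposition 1)* Here $R(x)=x$. Put $p_s=(\lfloor ms\rfloor+1)/(m+1)$. By (15) below, $a(s)=p_s$ and $c(s,u)=(p_{s\wedge u}-p_sp_u)/(m+2)$. So (8) reads

$$\operatorname{Var}\big(\hat R_{m,n}(t)\big)=\frac{m+n+1}{n(m+2)}\,E\big[p_{S\wedge S'}(1-p_{S\vee S'})\big].$$

Since $|p_s-s|\le1/(m+1)$, the expectation is within $2/(m+1)$ of $E(S\wedge S'-SS')=t(1-t)-\kappa h$. ∎

*Proof (of Theorem 2)* We use the same two-sided comparison as Pulit (2016). Let $Q_n=\operatorname{MSE}(\hat R_{m,n}(t))$ and $A=\lim A_n$, which is positive because $0<R(t)<1$. By Theorem 1 and (M),

$$nQ_n=A_n+O\big(h+nh^4+n^{-1/2}\big)\to A.$$

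The $L_j$ are positive and tend to zero, so $b_n$ is finite for large $n$ and $b_n\to\infty$. From $L_{b_n}\le Q_n<L_{b_n-1}$ we obtain

$$\frac{b_nL_{b_n}}{nQ_n}\le\frac{b_n}n<\frac{(b_n-1)L_{b_n-1}}{nQ_n}+\frac1n.$$

Both bounds tend to $1$ by (5). Under the additional assumptions, since $b_n\sim n$, each of $nQ_n$, $b_nL_{b_n}$ and $(b_n-1)L_{b_n-1}$ equals $A+O(n^{-1/3})$. Therefore $b_n-n=O(n^{2/3})$, and $h^2(b_n-n)=O((nh^3)^{2/3})\to0$. ∎

*Proof (of Corollary 1)* The quantile $F_m^{-1}(1-t)$ is the $(\lfloor mt\rfloor+1)$-th largest $X_j$, so $R_{m,n}(t)=H_n(W_t)$ almost surely. Equations (7), (10) and (11) with $s=u=t$ give

$$\operatorname{MSE}(R_{m,n}(t))=A_n/n+o(n^{-3/2}).$$

By Theorem 1, $\hat R_{m,n}(t)$ has variance $A_n/n-\kappa Bh/n+o(h/n+n^{-3/2})$ and squared bias $\frac14\mu_2^2[R''(t)]^2h^4+o(h^4)+O(h^2/n+n^{-2})$. Subtraction gives the result. ∎

## Appendix 2: A useful lemma

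The following moment estimates are standard. We include a proof for completeness.

**Lemma 1** *Let $U_{(1)}<\dots<U_{(m)}$ be the order statistics of a uniform sample on $(0,1)$. Put $W_s=U_{(\lfloor ms\rfloor+1)}$ and $D_s=W_s-s$. Then, uniformly in $s,u\in(0,1)$,*

$$ED_s=O(m^{-1}),\qquad E(D_sD_u)=\frac{s\wedge u-su}m+O(m^{-2}),$$

$$E(D_s^2D_u)=O(m^{-2}),\qquad ED_s^6=O(m^{-3}).$$

*Proof* Let $\xi_1,\dots,\xi_{m+1}$ be independent standard exponential variables with sum $\Gamma$. By the classical representation of uniform order statistics (see Pyke 1965), we may take $U_{(k)}=(\xi_1+\dots+\xi_k)/\Gamma$, and this vector of ratios is independent of $\Gamma$. With $p_s=(\lfloor ms\rfloor+1)/(m+1)$,

$$T_s:=\Gamma(W_s-p_s)=\sum_{i=1}^{m+1}\big(1_{\{i\le\lfloor ms\rfloor+1\}}-p_s\big)(\xi_i-1),$$

because the coefficients add up to zero. The coefficients lie in $[-1,1]$, and a product of factors $\xi_i-1$ has mean zero if some index occurs exactly once. Hence

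$$ET_s=0,\quad E(T_sT_u)=(m+1)(p_{s\wedge u}-p_sp_u),\quad E(T_s^2T_u)=O(m),\quad ET_s^6=O(m^3).$$

By independence, a joint moment of order $k$ of the variables $W_s-p_s$ is the corresponding moment of the $T_s$ divided by $E\Gamma^k=(m+1)\cdots(m+k)$. Thus

$$EW_s=p_s,\qquad\operatorname{Cov}(W_s,W_u)=\frac{p_{s\wedge u}-p_sp_u}{m+2},\tag{15}$$

and the central moments of orders three and six under consideration are $O(m^{-2})$ and $O(m^{-3})$. The lemma follows on writing $D_s=(W_s-p_s)+(p_s-s)$, since $|p_s-s|\le1/(m+1)$. ∎
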